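# A short derivation of the quasi-optimal AHSS parameters for saddle-point problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bai determined the two parameters that minimize the quasi-spectral radius of the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration. His theorem concerns saddle-point problems with a Hermitian positive definite $(1,1)$-block, a $(1,2)$-block of full column rank and a zero $(2,2)$-block. We give a short proof of it, including uniqueness of the minimizer. The sublevel sets of the quasi-spectral radius are described by two inequalities, and at the optimal level these have exactly one solution. Separately, we repair the argument that the quasi-spectral radius bounds the spectral radius, and show that this bound is attained within the class of problems having the given spectral bounds. For the one-parameter method we give a counterexample to one case of the published formula and reduce the minimization to a finite list of candidates.

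KEY WORDS: saddle-point problem; Hermitian and skew-Hermitian splitting; quasi-optimal parameters; Schur–Cohn test

## 1. INTRODUCTION

This paper concerns a splitting iteration for the saddle-point problem

$$Ax\equiv\begin{bmatrix}B&E\\-E^*&0\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b \tag{1}$$

Our standing assumptions are that $B\in\mathbb C^{p\times p}$ is Hermitian positive definite and that $E\in\mathbb C^{p\times q}$ has rank $q\leqslant p$. Applications are surveyed in [1].

The *Hermitian and skew-Hermitian splitting* (HSS) iteration of Bai, Golub and Ng [2] was applied to such systems by Benzi and Golub [3]. Bai and Golub [4] introduced a second parameter and obtained the *accelerated* (AHSS) iteration. In a setting equivalent to $B=I$, optimal parameters were found in [5] for HSS and in [4] for AHSS. See also [6] for certain two-by-two block matrices and [7] for a four-parameter extension.

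For general $B$, Bai [8, Theorem 3.1] found the AHSS parameters that minimize the *quasi-spectral radius*, a quantity depending on $B$ and $E$ only through spectral bounds. His proof starts from the explicit roots of a family of quadratics and separates cases by the sign of the discriminant. It establishes monotonicity by differentiation, assembles a three-branch formula for the largest modulus, and solves the nonlinear system obtained by equating the branches. We know of no other proof of the general theorem.

Here we never compute the largest modulus as a function of the parameters. We ask instead when it is at most $r$. The answer is an upper and a lower bound on one parameter, and the optimum occurs where these bounds meet. The only tool is the Schur–Cohn test for a real quadratic, which is familiar from SOR theory [9] and is proved below in the form we need. Describing convergence rates by their sublevel sets is also a known idea; Goujaud, Taylor and Dieuleveut [10, Lemma 2.4] do so for the heavy-ball method.

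Section 2 gives the definitions. In Section 3, Lemma 3.1 and two elementary facts yield Bai's theorem, stated as Theorem 3.1. That proof uses nothing that follows it. The rest of Section 3 treats HSS, and Section 4 compares the quasi-spectral radius with the true spectral radius. Section 5 shows by examples why the treatment of these two topics in [8] needs amendment, and Section 6 concludes.

We fix numbers $0<\eta_{\min}\leqslant\eta_{\max}$ and $0<\mu_{\min}\leqslant\mu_{\max}$ such that

$$\text{the eigenvalues of }B\text{ lie in }[\eta_{\min},\eta_{\max}],\qquad\text{the singular values of }E\text{ lie in }[\mu_{\min},\mu_{\max}] \tag{2}$$

As in [8], we write

$$\tau_o=\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\in[0,1),\qquad \kappa_o=\frac{\eta_{\max}}{\eta_{\min}}\geqslant1$$

## 2. THE AHSS ITERATION METHOD

For $\alpha,\beta>0$, let

$$H=\begin{bmatrix}B&0\\0&0\end{bmatrix},\qquad S=\begin{bmatrix}0&E\\-E^*&0\end{bmatrix},\qquad D=\begin{bmatrix}\alpha I&0\\0&\beta I\end{bmatrix}$$

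One AHSS step consists of the two solves

$$(D+H)x^{(k+1/2)}=(D-S)x^{(k)}+b,\qquad (D+S)x^{(k+1)}=(D-H)x^{(k+1/2)}+b$$

so the iteration matrix is

$$\mathscr L(\alpha,\beta)=(D+S)^{-1}(D-H)(D+H)^{-1}(D-S)$$

The choice $\alpha=\beta$ gives HSS.

Define

$$\gamma(\mu)=\frac{\alpha\beta-\mu^2}{\alpha\beta+\mu^2},\qquad P_{\eta,\mu}(\lambda)=(\alpha+\eta)\lambda^2-2\alpha\gamma(\mu)\lambda+(\alpha-\eta)$$

The *quasi-spectral radius* $\varrho(\alpha,\beta)$ is the largest modulus attained by the two roots of $P_{\eta,\mu}$ and by their product $(\alpha-\eta)/(\alpha+\eta)$, as $\eta$ ranges over $[\eta_{\min},\eta_{\max}]$ and $\mu$ over $[\mu_{\min},\mu_{\max}]$. These roots are the two values $\varphi(\alpha,\beta;\eta,\mu)$ in [8, (11)], so $\varrho(\alpha,\beta)$ is exactly the quantity $\varrho(\mathscr L(\alpha,\beta))$ of [8, (14) and (16)–(18)]. Its minimizers are called *quasi-optimal iteration parameters*, and its minimum is the *quasi-optimal convergence factor*.

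## 3. THE QUASI-OPTIMAL ITERATION PARAMETERS

With each $r\in(0,1)$ we associate

$$s=\frac{2r}{1+r^2},\qquad c=\frac{1-r^2}{1+r^2}=\sqrt{1-s^2}$$

As $r$ increases from $0$ to $1$, so does $s$, while $c$ decreases from $1$ to $0$. We also put

$$\Gamma=\max_{\mu\in[\mu_{\min},\mu_{\max}]}|\gamma(\mu)|=\max\{\gamma(\mu_{\min}),-\gamma(\mu_{\max})\}<1$$

**Lemma 3.1**
Let $\alpha,\beta>0$ and $0<r<1$. Then $\varrho(\alpha,\beta)\leqslant r$ if and only if

$$\frac{\eta_{\max}\,c}{1-\Gamma s}\leqslant\alpha\leqslant\frac{\eta_{\min}}{c} \tag{3}$$

*Proof*
Both roots of $P=P_{\eta,\mu}$ lie in the disc $|\lambda|\leqslant r$ if and only if

$$\frac{\alpha-\eta}{\alpha+\eta}\leqslant r^2,\qquad P(r)\geqslant0,\qquad P(-r)\geqslant0 \tag{4}$$

Indeed, if the roots lie in the disc, then their product is at most $r^2$ and $P$ is positive on the real axis outside $[-r,r]$. Conversely, assume (4). Non-real roots are conjugate, so the first inequality places them in the disc. If a real root exceeded $r$, then $P(r)\geqslant0$ would force the other root to be at least $r$, and the product would exceed $r^2$. A root below $-r$ is excluded in the same way.

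When the roots lie in the disc, so does their product, since $r<1$. Hence $\varrho(\alpha,\beta)\leqslant r$ if and only if (4) holds for all $\eta$ and $\mu$ in their intervals. The first inequality in (4) is equivalent to $\alpha c\leqslant\eta$. Since

$$P(\pm r)=(1+r^2)\bigl(\alpha\mp\alpha\gamma(\mu)s-\eta c\bigr)$$

the other two say that $\eta c\leqslant\alpha(1-|\gamma(\mu)|s)$. Taking the worst $\eta$ and $\mu$ in each gives (3). □

The two ends of (3) are compared by means of the following facts.

(F$_1$) *We have $\Gamma\geqslant\tau_o$, with equality exactly when $\alpha\beta=\mu_{\min}\mu_{\max}$.* The larger of two positive numbers is at least their geometric mean, with equality exactly when they coincide, and so

$$\frac{1+\Gamma}{1-\Gamma}=\max\left\{\frac{\alpha\beta}{\mu_{\min}^2},\frac{\mu_{\max}^2}{\alpha\beta}\right\}\geqslant\frac{\mu_{\max}}{\mu_{\min}}=\frac{1+\tau_o}{1-\tau_o}$$

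(F$_2$) *When $\Gamma=\tau_o$, the two ends of (3) coincide exactly when*

$$\kappa_o(1-s^2)=1-\tau_os \tag{5}$$

The left side of (5) is at least the right side at $s=0$, and is smaller at $s=1$. Therefore the larger root

$$s_o=\frac{\tau_o+\sqrt{\tau_o^2+4\kappa_o(\kappa_o-1)}}{2\kappa_o}$$

lies in $[0,1)$. It vanishes only when $\kappa_o=1$ and $\tau_o=0$.

**Theorem 3.1** (*Bai* [8, Theorem 3.1])
For problem (1) with the bounds (2), let

$$\xi_o=1-\frac{\tau_o^2}{2\kappa_o}+\frac{\tau_o}{2\kappa_o}\sqrt{\tau_o^2+4\kappa_o(\kappa_o-1)}$$

Then $\varrho(\alpha,\beta)$ has exactly one minimizer over $\alpha,\beta>0$, namely

$$\alpha_{\rm opt}=\frac{(\mu_{\min}+\mu_{\max})\sqrt{\eta_{\min}\eta_{\max}\xi_o}}{2\sqrt{\mu_{\min}\mu_{\max}}},\qquad \beta_{\rm opt}=\frac{2(\mu_{\min}\mu_{\max})^{3/2}}{(\mu_{\min}+\mu_{\max})\sqrt{\eta_{\min}\eta_{\max}\xi_o}}$$

and the minimum is

$$\varrho(\alpha_{\rm opt},\beta_{\rm opt})=\sqrt{\frac{(\mu_{\min}+\mu_{\max})\sqrt{\eta_{\max}\xi_o}-2\sqrt{\eta_{\min}\mu_{\min}\mu_{\max}}}{(\mu_{\min}+\mu_{\max})\sqrt{\eta_{\max}\xi_o}+2\sqrt{\eta_{\min}\mu_{\min}\mu_{\max}}}}$$

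*Proof*
If $s_o=0$, both intervals in (2) are points and there is only one polynomial $P_{\eta,\mu}$. Both its roots vanish exactly when $\alpha=\eta_{\min}$ and $\alpha\beta=\mu_{\min}^2$, which is the assertion in this case.

Otherwise, let $r_o,c_o\in(0,1)$ be the values of $r,c$ belonging to $s_o$. By Lemma 3.1 and (F$_2$), we have $\varrho(\alpha,\beta)\leqslant r_o$ if and only if

$$\frac{\eta_{\max}c_o}{1-\Gamma s_o}\leqslant\alpha\leqslant\frac{\eta_{\min}}{c_o}=\frac{\eta_{\max}c_o}{1-\tau_os_o} \tag{6}$$

By (F$_1$), exactly one pair satisfies (6), namely

$$\alpha=\frac{\eta_{\min}}{c_o},\qquad \beta=\frac{\mu_{\min}\mu_{\max}}{\alpha} \tag{7}$$

This pair is therefore the unique minimizer. It violates the right inequality of (3) for every $r\in(0,r_o)$, so the minimum equals

$$r_o=\sqrt{\frac{1-c_o}{1+c_o}}=\sqrt{\frac{\alpha-\eta_{\min}}{\alpha+\eta_{\min}}} \tag{8}$$

It remains to rewrite the answer. Since $\xi_o=1+\tau_os_o-\tau_o^2/\kappa_o$, equation (5) gives

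$$(1-\tau_os_o)\,\xi_o=1-\tau_o^2s_o^2-\tau_o^2(1-s_o^2)=1-\tau_o^2$$

Multiplying the last two expressions in (6), each of which equals $\alpha$, we get

$$\alpha^2=\frac{\eta_{\min}\eta_{\max}}{1-\tau_os_o}=\frac{\eta_{\min}\eta_{\max}\xi_o}{1-\tau_o^2}=\frac{(\mu_{\min}+\mu_{\max})^2\,\eta_{\min}\eta_{\max}\xi_o}{4\mu_{\min}\mu_{\max}}$$

Substitution in (7) and (8) gives the stated formulas. □

For $\kappa_o=1$ we have $s_o=\tau_o$, and the minimum becomes $(\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}})/(\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}})$. This covers the case $B=I$ studied in [4]. Note also that, for fixed $\alpha,\beta>0$, condition (3) holds when $r$ is close enough to $1$. Thus

$$\varrho(\alpha,\beta)<1\qquad\text{for all }\alpha,\beta>0 \tag{9}$$

Lemma 3.1 applies equally to HSS. The corresponding statement [8, Theorem 3.2] cannot be reproved as printed, because its case (a) is false; see Example 5.1. We obtain the following replacement, which gives a finite list of candidates rather than a closed formula.

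**Theorem 3.2**
For problem (1) with the bounds (2), the function $\varrho(\alpha,\alpha)$ attains its minimum over $\alpha>0$. Every minimizer either equals $\sqrt{\mu_{\min}\mu_{\max}}$, or satisfies

$$(\alpha^2-\eta_{\min}\eta_{\max})^2(\alpha^2+\mu^2)^2=\alpha^2(\alpha^2-\eta_{\min}^2)(\alpha^2-\mu^2)^2 \tag{10}$$

for some $\mu\in\{\mu_{\min},\mu_{\max}\}$, or satisfies

$$\eta_{\max}^2(\alpha^2-\mu_{\min}^2)(\alpha^2+3\mu_{\min}^2)=4\mu_{\min}^2\alpha^4 \tag{11}$$

*Proof*
The function is continuous, and it is less than $1$ by (9). It is at least $|\alpha-\eta_{\min}|/(\alpha+\eta_{\min})$, which tends to $1$ as $\alpha\to0$ or $\alpha\to\infty$. Hence the minimum is attained.

Let $\alpha\neq\sqrt{\mu_{\min}\mu_{\max}}$ be a minimizer. Then $\Gamma>0$ by (F$_1$), so $r=\varrho(\alpha,\alpha)$ lies in $(0,1)$. Fix the corresponding $s$ and $c$. Write $\Gamma(t)$ for the value of $\Gamma$ when both parameters equal $t$, and put $h(t)=t(1-s\Gamma(t))$. Lemma 3.1 gives $\alpha c\leqslant\eta_{\min}$ and $h(\alpha)\geqslant\eta_{\max}c$.

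No $t>0$ satisfies both $tc<\eta_{\min}$ and $h(t)>\eta_{\max}c$, since these inequalities would persist for a smaller $r$ and give $\varrho(t,t)<\varrho(\alpha,\alpha)$. Taking $t$ just below $\alpha$, we conclude that $h(\alpha)=\eta_{\max}c$.

If $\alpha c=\eta_{\min}$, this equality reads $\alpha^2-\eta_{\min}\eta_{\max}=\alpha^2\Gamma s$. Squaring and using $\alpha^2s^2=\alpha^2-\eta_{\min}^2$ gives (10).

If $\alpha c<\eta_{\min}$, then $h$ has a local maximum at $\alpha$. Below $\sqrt{\mu_{\min}\mu_{\max}}$, the function $\Gamma(t)=(\mu_{\max}^2-t^2)/(\mu_{\max}^2+t^2)$ decreases, so $h$ strictly increases there. Thus $\alpha>\sqrt{\mu_{\min}\mu_{\max}}$, and near $\alpha$ we have

$$\Gamma(t)=\frac{t^2-\mu_{\min}^2}{t^2+\mu_{\min}^2},\qquad t\,\Gamma'(t)=1-\Gamma(t)^2$$

The condition $h'(\alpha)=0$ becomes $1-s\Gamma=s(1-\Gamma^2)$. Consequently,

$$\eta_{\max}\frac cs=\alpha(1-\Gamma^2),\qquad \frac{c^2}{s^2}=(1+\Gamma-\Gamma^2)^2-1=\Gamma(2-\Gamma)(1-\Gamma^2)$$

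Eliminating $c/s$ gives $\eta_{\max}^2\Gamma(2-\Gamma)=\alpha^2(1-\Gamma^2)$, which is (11). □

Equations (10) and (11) fail at $\alpha=0$ and have degrees at most three and two in $\alpha^2$. It therefore suffices to compare at most nine values of $\alpha$. When expanded, the two equations (10) are the polynomial equations preceding Theorem 3.2 in [8]. Equation (11) does not appear there.

## 4. PROPERTIES OF THE ITERATION MATRIX

Theorem 3.1 is useful because $\varrho(\alpha,\beta)$ bounds the spectral radius $\rho(\mathscr L(\alpha,\beta))$. In [8] this bound is deduced from an eigenvalue inclusion that can fail when $p>q$; see Example 5.2. The bound itself is true, as we now show. We begin with the reduction in [8, Lemma 3.1], whose proof we include.

**Lemma 4.1**
For problem (1) and $\alpha,\beta>0$, let

$$G=(\alpha\beta I-EE^*)(\alpha\beta I+EE^*)^{-1},\qquad \mathscr Q(\lambda)=\lambda^2(\alpha I+B)-2\alpha\lambda G+(\alpha I-B)$$

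The eigenvalues of $\mathscr L(\alpha,\beta)$ are exactly the numbers $\lambda\neq1$ for which $\mathscr Q(\lambda)$ is singular.

*Proof*
Since $D$ and $H$ commute, the eigenvalue equation is $(D-H)(D-S)x=\lambda(D+H)(D+S)x$. In blocks, it reads

$$(\alpha I-B)(\alpha y-Ez)=\lambda(\alpha I+B)(\alpha y+Ez),\qquad (\lambda+1)E^*y=\beta(\lambda-1)z$$

For $\lambda=1$ this says $By+Ez=0$ and $E^*y=0$. Then $y^*By=0$, so $y=0$ and $z=0$. For $\lambda\neq1$, the second equation determines $z$ from $y$, and the first becomes $\mathscr Q(\lambda)(\alpha\beta I+EE^*)y=0$. □

The next proof uses Rayleigh quotients, as do [8, 11]. For positive eigenvalues we add the standard argument that a quasi-definite matrix is nonsingular; see [12].

**Theorem 4.1**
For problem (1) with the bounds (2), and for all $\alpha,\beta>0$,

$$\rho(\mathscr L(\alpha,\beta))\leqslant\varrho(\alpha,\beta)$$

Equality holds for all $\alpha,\beta>0$ when $p=q=4$ and

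$$B=\operatorname{diag}(\eta_{\min},\eta_{\min},\eta_{\max},\eta_{\max}),\qquad E=\operatorname{diag}(\mu_{\min},\mu_{\max},\mu_{\min},\mu_{\max}) \tag{12}$$

*Proof*
Write $\varrho=\varrho(\alpha,\beta)$. The Hermitian matrix $G$ is the identity on $\ker E^*$. On $\operatorname{range}E$ its eigenvalues are the values of $\gamma$ at the singular values of $E$. Since $\gamma$ is continuous and decreasing with $\gamma(0)=1$, every unit vector $w$ satisfies

$$w^*\mathscr Q(\lambda)w\equiv P_{\eta,\mu}(\lambda)\qquad\text{for some }\eta\in[\eta_{\min},\eta_{\max}],\ \mu\in[0,\mu_{\max}] \tag{13}$$

Here $\mu\geqslant\mu_{\min}$ if $w\in\operatorname{range}E$, and $\mu=0$ if $w\in\ker E^*$. Note that

$$P_{\eta,0}(\lambda)=(\alpha+\eta)(\lambda-1)\left(\lambda-\frac{\alpha-\eta}{\alpha+\eta}\right) \tag{14}$$

Suppose that $\lambda$ is an eigenvalue with $|\lambda|>\varrho$. By Lemma 4.1, $\lambda\neq1$ and $\mathscr Q(\lambda)w=0$ for some unit vector $w$. Hence $P_{\eta,\mu}(\lambda)=0$, with $\eta,\mu$ as in (13). Each possibility leads to a contradiction.

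(i) If $\lambda$ is not real, then $|\lambda|^2=(\alpha-\eta)/(\alpha+\eta)$. This is also the product of the roots of $P_{\eta,\mu_{\max}}$, so it is at most $\varrho^2$.

(ii) If $\lambda<-\varrho$, then $P_{\eta,\mu}(\lambda)\geqslant P_{\eta,\mu_{\max}}(\lambda)>0$. If $\lambda>1$, then $P_{\eta,\mu}(\lambda)\geqslant P_{\eta,0}(\lambda)>0$.

(iii) If $\varrho<\lambda<1$, then (13), (14) and the definition of $\varrho$ show that the Hermitian matrix $\mathscr Q(\lambda)$ is positive definite on $\operatorname{range}E$ and negative definite on $\ker E^*$. Write $w=u+v$ with $u\in\operatorname{range}E$ and $v\in\ker E^*$. Then

$$0=\Re\bigl((u-v)^*\mathscr Q(\lambda)(u+v)\bigr)=u^*\mathscr Q(\lambda)u-v^*\mathscr Q(\lambda)v>0$$

This proves the inequality.

For the matrices (12), $\mathscr Q(\lambda)$ is diagonal. Its entries are the four polynomials $P_{\eta,\mu}$ with $\eta$ and $\mu$ at the ends of their intervals, and none of them vanishes at $1$. By Lemma 4.1, all four satisfy (4) whenever $\rho(\mathscr L(\alpha,\beta))<r<1$. These endpoint conditions already give (3), so $\varrho\leqslant r$. Letting $r$ decrease to $\rho(\mathscr L(\alpha,\beta))$ proves equality. □

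## 5. EXAMPLES

**Example 5.1**
Let $\eta_{\min}=\eta_{\max}=3$ and $\mu_{\min}=\mu_{\max}=1$. Since $\eta_{\max}>2\mu_{\max}$, case (a) of [8, Theorem 3.2] asserts that $\alpha=1$ is quasi-optimal for HSS.

At $\alpha=\beta=1$ the only polynomial is $4\lambda^2-2$, so $\varrho(1,1)=1/\sqrt2$. This level has $c=1/3$ and $s=2\sqrt2/3$. At $\alpha=\beta=11/10$ we have $\Gamma=21/221$, and

$$\frac{1}{1-14\sqrt2/221}<\frac{11}{10}<9$$

because $154\sqrt2<221$. Both inequalities in (3) are thus strict, and they persist for a smaller $r$. Hence $\varrho(11/10,11/10)<\varrho(1,1)$, and $\alpha=1$ is not quasi-optimal.

**Example 5.2**
The inclusion [8, (10)] asserts that every eigenvalue of $\mathscr L(\alpha,\beta)$ is among the numbers whose moduli define $\varrho(\alpha,\beta)$. Take

$$B=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad E=\begin{bmatrix}1\\0\end{bmatrix},\qquad \alpha=2,\qquad\beta=\frac12$$

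with $\eta_{\min}=1$, $\eta_{\max}=3$ and $\mu_{\min}=\mu_{\max}=1$. Since $\gamma(1)=0$, all of those numbers are real or purely imaginary. However,

$$\det\mathscr Q(\lambda)=\det\begin{bmatrix}4\lambda^2&\lambda^2-1\\\lambda^2-1&4\lambda^2-4\lambda\end{bmatrix}=(\lambda-1)(3\lambda+1)(5\lambda^2-2\lambda+1)$$

so $(1\pm2\mathrm i)/5$ are eigenvalues, and the inclusion fails. The spectral radius is $1/\sqrt5$ and the quasi-spectral radius is $1/\sqrt3$, in agreement with Theorem 4.1.

## 6. CONCLUSION

For problem (1), a prescribed bound $r\in(0,1)$ on the quasi-spectral radius is equivalent to the two inequalities (3). Bai's quasi-optimal AHSS parameters follow from them by a geometric-mean inequality and one quadratic equation. By Theorem 4.1, these parameters are also the unique pair minimizing the worst true spectral radius over all problems, of all sizes, that satisfy (2). They need not be optimal for an individual pair $(B,E)$. We have not treated a nonzero $(2,2)$-block or the eigenvalue clustering studied in [8, Section 4].
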